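# A direct proof of Clarke stationarity for the mesh adaptive direct search algorithm with dynamic scaling

Claude

*Autonomous unpublished manuscript*

**Abstract** The mesh adaptive direct search (MADS) algorithm with dynamic scaling solves constrained blackbox problems by comparing function values. Its main convergence theorem states that a feasible refined point is Clarke stationary if the objective is Lipschitz near that point, the hypertangent cone is nonempty, and the refining directions are dense in the unit sphere. We prove this theorem, under the same hypotheses, directly from the definitions. The argument reaches an unsuccessful poll point along two paths: one shows that the point is feasible, and the other bounds the generalized derivative. It needs neither the continuity of that derivative with respect to the direction nor any structure theorem on tangent cones.

## 1 Introduction

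Direct search methods use no derivatives, yet they can guarantee first-order optimality conditions on nonsmooth problems (Torczon 1997; Audet and Dennis 2006; Dzahini et al. 2024). For MADS, the guarantee concerns *refined points*, which are limits of unsuccessful iterates on meshes that become arbitrarily fine. Audet et al. (2016) extend it to a version of the algorithm in which each variable has its own mesh size. Their main result, Theorem 6.5, concerns a feasible refined point $x^*$ near which the objective $f$ is Lipschitz. If the hypertangent cone at $x^*$ is nonempty and the refining directions are dense, then the generalized derivative $f^\circ(x^*;v)$ is nonnegative for every Clarke tangent direction $v$.

The difficulty comes from the boundary of the tangent cone. An unsuccessful poll says nothing about $f$ at an infeasible poll point. Moreover, $f^\circ(x^*;v)$ is defined from pairs of *feasible* points, so the admissible pairs change with $v$, and passing to the limit in the direction requires justification.

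The existing proof follows Audet and Dennis (2006) and, with its references unfolded, has four components:

*(i)* $f^\circ(x^*;\cdot)$ is Lipschitz on the hypertangent cone;

*(ii)* a nonempty hypertangent cone is the interior of the Clarke tangent cone, which is convex (Rockafellar 1980; Clarke 1983);

*(iii)* the value of $f^\circ(x^*;\cdot)$ at a Clarke tangent direction is the limit of its values at hypertangent directions (Audet and Dennis 2006, Proposition 3.9, which rests on *(i)* and *(ii)*);

*(iv)* $f^\circ(x^*;\cdot)$ is nonnegative at hypertangent refining directions (Audet et al. 2016, Theorem 6.4).

Later work builds on this analysis. Vicente and Custódio (2012) extend it to discontinuous functions, Audet et al. (2025) keep its structure for a method without a mesh, and Audet et al. (2026) invoke Proposition 3.9 for a penalty-interior point method.

The present work replaces the four components by a single inequality. The idea is to keep $v$ fixed and to select a scaled refining direction of the form $v+u$, with $u$ small and hypertangent. Moving along $v$ and then along $u$ shows that the corresponding poll points are feasible. Moving along $u$ and then along $v$ produces a difference quotient in the direction $v$ itself. No derivative is evaluated in any other direction.

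Both moves have precedents. The first is the computation behind Rockafellar's theorem *(ii)*, showing that a tangent vector plus a hypertangent vector is hypertangent. The second is the shift of base point that Audet and Dennis use to prove *(iii)*. Our contribution is to apply them together at the poll points, which makes *(i)*–*(iii)* unnecessary and gives *(iv)* as a special case.

Section 2 recalls the algorithm and the definitions. Section 3 contains the proof and a small example, and Sect. 4 closes with some comments. The existence of refined points, which the theorem takes as a hypothesis, is treated in the appendix.

**Notation** The superscript $k$ is an iteration index, and powers are written $(a)^b$. The norm is Euclidean, and $B_\varepsilon(x)$ is the open ball of radius $\varepsilon$ centered at $x$. Limits of sequences are taken along the index set $K$ under consideration.

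## 2 MADS with dynamic scaling

The problem is to minimize $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ over a set $\Omega\subseteq\mathbb R^n$. The algorithm works with the extreme barrier function $f_\Omega$, equal to $f$ on $\Omega$ and to $+\infty$ elsewhere.

### 2.1 Description of the algorithm

We follow Audet et al. (2016). The data are a finite set $V^0$ containing a point where $f_\Omega$ is finite, a vector $\Delta^0$ with positive entries, and numbers $\beta_j>1$ with rational squares. At iteration $k$, the incumbent $x^k$ minimizes $f_\Omega$ over the set $V^k$ of points evaluated so far. In particular, $x^k\in\Omega$.

A mesh index $r^k\in\mathbb Z^n$, with $r^0=0$, determines the poll and mesh sizes

$$
\Delta_j^k=\Delta_j^0(\beta_j)^{r_j^k},\qquad
\delta_j^k=\frac{\big(\min\{\Delta_j^0,\Delta_j^k\}\big)^2}{\sqrt n\,\Delta_j^0},\qquad j=1,2,\dots,n. \tag{1}
$$

Each iteration evaluates finitely many points of the mesh $V^k+\operatorname{diag}(\delta^k)\mathbb Z^n$. Unless a better point is found first, these include the whole poll set

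$$
P^k=\{x^k+\operatorname{diag}(\delta^k)d: d\in D^k\}.
$$

Here $D^k$ is a positive spanning set of nonzero integer vectors, chosen so that $|p_j-x_j^k|\le\Delta_j^k$ for all $p\in P^k$ and all $j$.

If a point strictly better than $x^k$ is found, the iteration is *successful* and $r_j^{k+1}\ge r_j^k$ for all $j$. Otherwise it is *unsuccessful* and $r_j^{k+1}<r_j^k$ for all $j$. The updates must also couple the variables: for every $j$ and every infinite index set,

$$
\Delta_j^k\to0\quad\Longrightarrow\quad\|\Delta^k\|\to0. \tag{2}
$$

### 2.2 Refined points and refining directions

The following terminology describes the limits of unsuccessful iterations.

**Definition 2.1** A point $x^*$ is a *refined point* if there is an infinite set $K$ of unsuccessful iterations along which $x^k\to x^*$ and $\|\delta^k\|\to0$. A unit vector $v^*$ is a *refining direction* at $x^*$ if, for some such $K$, there are $p^k\in P^k$ with $(p^k-x^k)/\|p^k-x^k\|\to v^*$.

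Let $R(x^*)$ denote the set of positive multiples of refining directions at $x^*$. For $w=\alpha v^*\in R(x^*)$, put $t^k=\|p^k-x^k\|/\alpha$ and $w^k=(p^k-x^k)/t^k$. Since $\|\delta^k\|\to0$ forces $\|\Delta^k\|\to0$ in (1), we have $0<t^k\le\|\Delta^k\|/\alpha\to0$. The iterations in $K$ are unsuccessful, so

$$
\Omega\ni x^k\to x^*,\qquad 0<t^k\to0,\qquad w^k\to w,\qquad f_\Omega(x^k+t^kw^k)\ge f(x^k). \tag{3}
$$

This is the only information about the algorithm used in Sect. 3.

### 2.3 Tangent cones and generalized derivatives

The next definitions are those of Audet and Dennis (2006), and go back to Rockafellar (1980), Clarke (1983) and Jahn (1994).

**Definition 2.2** Let $x^*\in\Omega$.

- A vector $u$ belongs to the *hypertangent cone* $T^H_\Omega(x^*)$ if there is an $\varepsilon>0$ such that $y+tu'\in\Omega$ for all $y\in\Omega\cap B_\varepsilon(x^*)$, $u'\in B_\varepsilon(u)$ and $0<t<\varepsilon$.
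- A vector $v$ belongs to the *Clarke tangent cone* $T^{Cl}_\Omega(x^*)$ if, for all sequences $\Omega\ni y^k\to x^*$ and $0<t^k\to0$, there are $v^k\to v$ with $y^k+t^kv^k\in\Omega$.
- For $f$ Lipschitz near $x^*$, the *generalized derivative* in the direction $v$ is

$$
f^\circ(x^*;v)=\limsup_{\substack{y\to x^*,\ y\in\Omega\\ t\downarrow0,\ y+tv\in\Omega}}\frac{f(y+tv)-f(y)}{t}.
$$

The set $T^H_\Omega(x^*)$ is open and stable under positive scaling. Indeed, if $\varepsilon$ works for $u$, then $\varepsilon/2$ works for every vector of $B_{\varepsilon/2}(u)$, and $\varepsilon\min\{s,1/s\}$ works for $su$ when $s>0$.

## 3 Convergence analysis

### 3.1 Two paths to a poll point

We begin with the inequality announced in the introduction. It involves no density assumption.

**Proposition 3.1** Let $x^*\in\Omega$ be a refined point near which $f$ is Lipschitz with constant $\lambda$. If $v\in T^{Cl}_\Omega(x^*)$, $u\in T^H_\Omega(x^*)$ and $v+u\in R(x^*)$, then

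$$
f^\circ(x^*;v)\ge-\lambda\|u\|.
$$

*Proof* Take the sequences (3) for $w=v+u$, and write the poll points as $p^k=x^k+t^k(v+u^k)$, where $u^k\to u$. Since $v$ is Clarke tangent, there are $v^k\to v$ with $z^k=x^k+t^kv^k\in\Omega$. Since $u$ is hypertangent, a step of parameter $t^k$ from $x^k$ or $z^k$, along directions tending to $u$, is feasible for large $k$. Hence

$$
y^k=x^k+t^ku^k\in\Omega\qquad\text{and}\qquad p^k=z^k+t^k(u^k+v-v^k)\in\Omega .
$$

As $p^k$ is feasible, (3) gives $f(p^k)\ge f(x^k)$. But $p^k=y^k+t^kv$ and $y^k\to x^*$, and therefore

$$
f^\circ(x^*;v)\ \ge\ \limsup_{k\in K}\frac{f(p^k)-f(y^k)}{t^k}\ \ge\ \limsup_{k\in K}\frac{f(x^k)-f(y^k)}{t^k}\ \ge\ -\lambda\|u\|. \qquad\square
$$

### 3.2 Clarke stationarity

Density allows $u$ to be taken arbitrarily small, which yields Theorem 6.5 of Audet et al. (2016).

**Theorem 3.2** Let $x^*\in\Omega$ be a refined point near which $f$ is Lipschitz. Suppose that $T^H_\Omega(x^*)\ne\emptyset$ and that the refining directions at $x^*$ are dense in the unit sphere. Then $f^\circ(x^*;v)\ge0$ for every $v\in T^{Cl}_\Omega(x^*)$.

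*Proof* Let $v\in T^{Cl}_\Omega(x^*)$ and $\eta>0$. The set $T^H_\Omega(x^*)\cap B_\eta(0)$ is open and nonempty, and $R(x^*)$ is dense in $\mathbb R^n$. The former set therefore contains a vector $u$ with $v+u\in R(x^*)$. Proposition 3.1 gives $f^\circ(x^*;v)\ge-\lambda\eta$, where $\lambda$ is a Lipschitz constant near $x^*$. Let $\eta\to0$. $\square$

The proof of the main result is now complete. Theorem 6.4 of the same paper, which is no longer needed as an intermediate step, follows from the same inequality.

**Corollary 3.3** Let $x^*\in\Omega$ be a refined point near which $f$ is Lipschitz. If $v^*\in T^H_\Omega(x^*)$ is a refining direction at $x^*$, then $f^\circ(x^*;v^*)\ge0$.

*Proof* The vector $v^*$ is Clarke tangent: in Definition 2.2, take $v^k=v^*$ for large $k$ and $v^k=0$ otherwise. Apply Proposition 3.1 with $v=v^*$ and $u=sv^*$, and let $s\downarrow0$. $\square$

### 3.3 Example of the two paths

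The four points in the proof of Proposition 3.1 are arranged as follows.

$$
\begin{array}{ccc}
y^k & \xrightarrow{\quad t^kv\quad} & p^k\\[4pt]
{\scriptstyle t^ku^k}\big\uparrow & & \big\uparrow{\scriptstyle t^k(u^k+v-v^k)}\\[4pt]
x^k & \xrightarrow{\quad t^kv^k\quad} & z^k
\end{array}
$$

To illustrate their roles, take $\Omega=\{x\in\mathbb R^2:x_2\ge(x_1)^2\}$, $x^k=x^*=(0,0)$, $v=(1,0)$ and $u^k=u=(0,s)$ with $s>0$. Write $t$ for $t^k$.

The point $x^k+tv=(t,0)$ is infeasible for every $t>0$, so it cannot enter a difference quotient. The path through $z^k=(t,(t)^2)$ follows the boundary and then rises to $p^k=(t,st)$, which is feasible when $t\le s$. The path through $y^k=(0,st)$ ends with a step of exactly $tv$ between two feasible points. Moving the base point from $x^k$ to $y^k$ changes the quotient by at most $\lambda s$.

## 4 Discussion

The stationarity theorem for MADS with dynamic scaling follows from the definitions of the two cones and one use of the Lipschitz inequality. That inequality is applied only to the feasible points $x^k$ and $y^k$, so it suffices for $f$ to be Lipschitz on the part of $\Omega$ near $x^*$. The set $\Omega$ need not be closed or convex.

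The algorithm enters only through (3). The proof therefore applies unchanged to the isotropic MADS of Audet and Dennis (2006), and to any method whose refining directions satisfy (3). Whether a similar argument shortens the analysis of the progressive barrier (Audet and Dennis 2009), where poll centers may be infeasible, is left for future work.

## Appendix: Existence of refined points

This appendix is not used in Sect. 3. It gives the classical lattice argument (Torczon 1997; Audet and Dennis 2006; Audet et al. 2016) for the reader who wants the whole analysis in one place.

**Proposition A.1** If the incumbents are bounded, then $\liminf_k\|\delta^k\|=\liminf_k\|\Delta^k\|=0$. If, in addition, there is a constant $c$ with $r_j^{k+1}\ge r_j^k-c$ for all $j$ and $k$, then a refined point exists.

*Proof* Suppose that $m^k=\min_jr_j^k$ is bounded below. By (1), the ratios $\delta_j^k/\delta_j^0=(\beta_j)^{2\min\{0,r_j^k\}}$ take finitely many rational values. Let $q$ be a common denominator. By induction, every $V^k$ lies in $V^0+\frac1q\operatorname{diag}(\delta^0)\mathbb Z^n$, which has finitely many points in any bounded set. There are thus finitely many distinct incumbents, and so finitely many successful iterations. After the last one, $m^k$ drops by at least one per iteration, a contradiction.

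Consequently, the set $K$ of iterations $k$ with $m^{k+1}<\min_{\ell\le k}m^\ell$ is infinite, and all of them are unsuccessful. After passing to a subset, there is an index $j$ with $r_j^{k+1}\to-\infty$ along $K$. Then (1) and (2) give $\|\delta^{k+1}\|\le\|\Delta^{k+1}\|\to0$.

Under the additional hypothesis, $r_j^k\to-\infty$ along $K$ as well, so $\|\delta^k\|\to0$. Any accumulation point of $\{x^k\}_{k\in K}$ is then a refined point. $\square$

The implementation of Audet et al. (2016) satisfies the additional hypothesis with $c=1$. Their Proposition 6.3 asserts existence without it, but it cannot simply be dropped from the general framework.

To see this, take $\Omega=\mathbb R$, $f(x)=|x-\frac13|$, $V^0=\{0\}$, $\Delta^0=1$ and $\beta=2$, and evaluate only the poll points $x^k\pm\Delta^k$. The incumbents are dyadic, so $0<f(x^k)\le\frac13$, and every iteration with $r^k=0$ fails. After each failure, lower the index far enough that $\Delta^{k+1}<f(x^k)$. The next iteration then succeeds, and the index may be reset to $0$. All unsuccessful iterations have $\delta^k=1$, so there is no refined point. This does not affect Theorem 3.2, in which the refined point is given.
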